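\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title{When Are Constant Opinion Campaigns Optimal for Eradicating a Networked SIV Epidemic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cheapest way to eradicate an epidemic by influencing opinions in the discrete-time networked susceptible-infected-vigilant (SIV) model with polar opinion dynamics. We assume smooth monotone responses of vigilance to opinion, costs that are convex in the exposure rates of the campaign, and a sampling period below an explicit bound. Campaigns may depend arbitrarily on time and state. We give two conditions on the response that together are necessary and sufficient for a constant campaign to minimize the long-run average cost of eradication on every bilayer network. When both hold, the optimal campaign solves an explicit convex program. When either fails, periodic campaigns are strictly cheaper on some network. For responses with diminishing returns, only one condition remains, log-convexity of the steady susceptible fraction, and its failure makes the optimal cost NP-hard to approximate within some constant factor. The affine response with which the model was originally simulated is of the hard type, and for it constant campaigns can be arbitrarily more expensive than periodic ones.
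\end{abstract}

\section{Introduction}
Allocating limited resources against an epidemic is a basic problem in the control of networks \cite{survey}. It is well understood when the authority sets infection, recovery, or vigilance rates directly and keeps them fixed. The spectral radius of a nonnegative matrix is log-convex in the logarithms of its entries \cite{kingman}, and for suitable costs the best fixed allocation is therefore found by geometric programming \cite{preciado,nowzari}. In practice, however, an authority can rarely set these rates. It runs a campaign, the campaign moves opinions, opinions travel over a social network, and protective behavior follows with a lag.

Coupled epidemic-opinion models describe this chain. Eradication by influencing opinions has been studied for an SIS model in \cite{she} and for a vaccination model in \cite{leung}. Xu and Ishii \cite{xu} coupled a networked SIV model with the polar opinion dynamics of \cite{amelkin}, in which concerned communities are harder to persuade. Their simulations show that a constant campaign can eradicate the disease, even if it reaches only some communities. They left open the analysis of optimal strategies, including resource allocation, partial network control, and heterogeneous or adaptive interventions. The later work \cite{xumasada} proposes an intervention procedure for an SIS variant. For related adoption-opinion models, constant and model predictive policies are studied in \cite{alutto1}, and existence and necessary conditions for finite-horizon optimal controls are obtained in \cite{alutto2}. To our knowledge, it is not known for any of these models exactly when a constant policy is optimal among all policies.

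Whether to spend evenly or in pulses is an old question. In aggregate advertising models, the answer depends on the shape of the response and on the lags \cite{sasieni,feinberg}; see also \cite{eshghi} for campaigns on a linear opinion network. Convexity results are available for positive switched systems and convex-monotone systems \cite{colaneri,rantzer}, and optimality of steady operation can be certified by a storage function \cite{angeli}. The result closest to our analysis is due to Clairambault, Gaubert, and Perthame \cite{cgp}: a periodic positive linear system grows at least as fast as the system with geometrically averaged coefficients. We use their argument for the infection equation. The remaining difficulty is that the campaign reaches these coefficients through two nonlinear dynamical stages, and the polar update is neither convex nor concave in the opinions.

Our results concern the model of \cite{xu} with smooth monotone responses, costs convex in the exposure rates, and a sampling period below a bound that involves only local rates. The contributions are threefold. First, under two conditions on the responses, called (S) and (F), every eradicating campaign can be replaced by a constant one of no greater average cost. The optimum over all adaptive campaigns is then given by a convex program, for arbitrary heterogeneous communities and any set of controlled communities. The main step is a hidden convexity of the polar dynamics. Second, both conditions are necessary. On suitable networks, slow pulses beat every constant campaign if (S) fails, and fast pulses do so if (F) fails. Finally, for every fixed response that satisfies (F) but not (S), the optimal cost over all campaigns is NP-hard to approximate within some constant factor. Since (F) holds whenever the response has diminishing returns, such responses split into a convex class and an NP-hard class.

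The rest of the paper proceeds as follows. Section~\ref{sec:model} formulates the control problem. Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:examples} applies them to affine responses and balanced networks, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The all-one vector is $\one$, the spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the maximum norm of a vector or function. Inequalities and scalar functions act on vectors entrywise. A superscript $+$ denotes the value at the next time step.

\section{Modelling and Problem Formulation}\label{sec:model}
This section recalls the controlled model of \cite{xu}, with the sampling period $h>0$ made explicit.

\subsection{Epidemic Dynamics}
There are $n\ge2$ communities. Community $i$ has infected fraction $x_i$, susceptible fraction $y_i$, vigilant fraction $1-x_i-y_i$, and opinion $o_i\in[0,1]$, where a larger opinion means greater concern. With infection rates $B=[\beta_{ij}]$ and recovery rates $\Delta=\diag(\delta_i)$,
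\begin{equation}\label{eq:epi}
\begin{aligned}
x_i^+&=(1-h\delta_i)x_i+hy_i(Bx)_i,\\
y_i^+&=y_i+h\big[\gamma_i(o_i)(1-x_i-y_i)-\theta_i(o_i)y_i-y_i(Bx)_i\big].
\end{aligned}
\end{equation}
Here $\theta_i$ and $\gamma_i$ are the rates of entering and leaving vigilance. The first equation reads $x^+=M(y)x$, where
\[
M(y)=I-h\Delta+h\diag(y)B .
\]

\subsection{Opinion Dynamics under a Campaign}
Let $w_{ij}\ge0$ be the rate of social influence of $j$ on $i$, with $w_{ii}=0$, and let $\phi_i$ be the rate at which opinion follows local prevalence. The authority chooses exposure rates $u_i\ge0$. Messages arriving at Poisson rate $u_i$ reach the fraction $\tau_i=1-e^{-hu_i}$ of community $i$ in one period. The opinions evolve as
\begin{equation}\label{eq:op}
o_i^+=\tau_i+(1-\tau_i)\Big[o_i+h\phi_i(x_i-o_i)+h(1-o_i)\sum_jw_{ij}(o_j-o_i)\Big],
\end{equation}
which we abbreviate as $o^+=T(o,x,u)$. This is the alertness control of \cite[Sec.~IV]{xu}, now allowed to vary across communities and over time. The parameters $\beta_{ij},\delta_i,\theta_i,\gamma_i,\phi_i$ of \cite{xu} are $h$ times ours, and its off-diagonal social weights are $hw_{ij}/(1-h\phi_i)$.

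For $o\in[0,1)^n$, define
\[
g_i(o)=\frac{\phi_io_i}{1-o_i}+\sum_jw_{ij}(o_i-o_j),\qquad U_i(o)=\frac1h\log\big(1+hg_i(o)\big).
\]
Then \eqref{eq:op} becomes
\begin{equation}\label{eq:op2}
1-o_i^+=e^{-hu_i}\big[(1-o_i)(1+hg_i(o))-h\phi_ix_i\big].
\end{equation}
Thus $U(o)$ is the exposure that holds the opinions at $o$ in the absence of infection.

\subsection{Response Functions}
\begin{definition}\label{def:resp}
A \emph{response} is a pair $(\theta,\gamma)$ of nonnegative $C^2$ functions on $[0,1]$ such that $\theta$ is nondecreasing, $\gamma$ is nonincreasing, $a=\theta+\gamma$ is positive, and $s=\gamma/a$ satisfies $s'<0$ on $[0,1]$.
\end{definition}

The value $s(o)$ is the steady susceptible fraction of a healthy community with opinion $o$. Put
\[
m=-as',\qquad f(\xi,o)=a(o)\big(s(o)-s(\xi)\big)=\gamma(o)\big(1-s(\xi)\big)-\theta(o)s(\xi).
\]
The following conditions will rule out gains from slow and from fast variation, respectively:
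\begin{gather}
\log s\ \text{ is convex on }[0,1),\tag{S}\\
f(\xi,o)\ge-m(\xi)(o-\xi)\quad\text{for all }\xi,o\in[0,1].\tag{F}
\end{gather}
Condition (F) says that $f(\xi,\cdot)$ lies above its tangent at $\xi$. It holds under \emph{diminishing returns}, that is, when $\theta$ is concave and $\gamma$ is convex. Under (S), $\log s$ is bounded below, so $s(1)>0$ and $\log s$ is convex and Lipschitz on $[0,1]$.

\subsection{Problem Statement}
Let $\mathcal U\subset[0,\infty)^n$ be nonempty, compact, and convex. It can encode capacities, budgets per period, and the constraint $u_i=0$ for communities that cannot be reached. Let $C:\mathcal U\to[0,\infty)$ be a continuous convex cost, and fix an initial state with $x(0)\ne0$.

A \emph{campaign} is any sequence $u(k)\in\mathcal U$. Every feedback or adaptive strategy generates such a sequence. The campaign \emph{eradicates} if $x(k)\to0$. The optimal cost is
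\[
J^*=\inf\Big\{\liminf_{K\to\infty}\frac1K\sum_{k<K}C(u(k)):\ u(\cdot)\text{ eradicates}\Big\},
\]
with $\inf\emptyset=\infty$. Let $J_c\ge J^*$ be the same infimum over constant campaigns. We ask when $J^*=J_c$, and how hard these values are to compute.

\section{Analysis of the Controlled SIV-Opinion Model}\label{sec:analysis}
After some basic estimates, we characterize the constant campaigns that eradicate. We then prove that (S) and (F) are sufficient and necessary for their optimality, and finally establish hardness.

\subsection{Well-Posedness}
The following assumptions are in force throughout.

\begin{assumption}\label{as:net}
The matrix $B$ is nonnegative and irreducible, $\delta_i,\phi_i>0$, and each $(\theta_i,\gamma_i)$ is a response.
\end{assumption}

The social graph need not be connected. Let $b_i=\sum_j\beta_{ij}$, $\omega_i=\sum_jw_{ij}$, and
\[
\eta=\min_i\frac{\phi_i}{\phi_i+2\omega_i}\in(0,1],\qquad
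\kappa_i=3\|a_i\|^2\|s_i'\|^2\,\Big\|\frac{m_i+|m_i'|}{m_i^2s_i'}\Big\| .
\]

\begin{assumption}\label{as:step}
For all $i\in[n]$, $\ h\max\{\delta_i,\ \|a_i\|+b_i,\ \phi_i+2\omega_i\}\le\frac12$ and $h\max\{4\omega_i,\kappa_i\}\le\eta$.
\end{assumption}

For any given rates, Assumption~\ref{as:step} holds for all sufficiently small $h$. It ensures $1+hg_i\ge\frac12$, so $U$ is well defined.

To describe the lag of vigilance, define the \emph{effective opinion} $\xi_i(k)\in[0,1]$ along a trajectory by $\xi_i(0)=0$ and
\begin{equation}\label{eq:xi}
s_i(\xi_i^+)=s_i(\xi_i)+hf_i(\xi_i,o_i)=\big(1-ha_i(o_i)\big)s_i(\xi_i)+ha_i(o_i)s_i(o_i).
\end{equation}
This determines $\xi_i^+$, since the right side is a convex combination of values of $s_i$. Until the end of Section~\ref{sec:opt}, constants in $O(\cdot)$ depend only on the model parameters, including $h$, and on $\mathcal U$.

\begin{proposition}\label{prop:basic}
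Let $k_0=n+2$. The following hold for all campaigns and initial states.
\begin{enumerate}
\item[(i)] The state space $\{x,y\ge0,\ x+y\le\one,\ o\in[0,1]^n\}$ is invariant, $T$ is nondecreasing in all its arguments, and $\frac12\|x\|\le\|x^+\|\le\frac32\|x\|$.
\item[(ii)] There is $c>0$, independent of the campaign and initial state, such that $1-o_i\ge c$, $y_i\ge c$, and $x_i\ge c\|x\|$ for $k\ge k_0$.
\item[(iii)] For $k\ge k_0$,
\begin{equation}\label{eq:balance}
\log(1-o_i^+)-\log(1-o_i)=h\big(U_i(o)-u_i\big)+O(\|x\|).
\end{equation}
\item[(iv)] $\sum_{k<K}|y_i-s_i(\xi_i)|=O\big(1+\sum_{k<K}\|x(k)\|\big)$. If $x\to0$, then $y_i-s_i(\xi_i)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $v_i=1-x_i-y_i$, we have $v_i^+=(1-h\gamma_i)v_i+h\theta_iy_i+h\delta_ix_i\ge0$ and
\begin{equation}\label{eq:y}
y_i^+=\big(1-ha_i-h(Bx)_i\big)y_i+h\gamma_i(1-x_i)\ge0 .
\end{equation}
Also, $M(y)\ge I/2$ entrywise, with row sums at most $3/2$. The bracket in \eqref{eq:op} is nondecreasing in $x_i$ and in $o_j$ for $j\ne i$, and its derivative in $o_i$ is at least $1-h(\phi_i+2\omega_i)>0$. Hence it lies in $[0,1-h\phi_i(1-x_i)]$. This proves (i).

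Next, $x_i^+\le(1-h\delta_i)x_i+hb_i(1-x_i)\le1-h\delta_i$. Thus for $k\ge1$ the bracket in \eqref{eq:op} is at most $1-h^2\phi_i\delta_i$. Since $\mathcal U$ is bounded, $1-o_i$ is bounded away from zero for $k\ge2$. By \eqref{eq:y}, so is $y_i$ for $k\ge3$. From then on, $M(y)$ dominates a fixed irreducible matrix with positive diagonal, whose $(n-1)$-th power is positive. This gives (ii). The bracket in \eqref{eq:op2} is at least $h^2\phi_i\delta_i$, so taking logarithms gives (iii). Finally, $d_i=s_i(\xi_i)-y_i$ satisfies $d_i^+=(1-ha_i)d_i+h[\gamma_ix_i+y_i(Bx)_i]$, which gives (iv).
\end{proof}

\subsection{Equilibria under Constant Campaigns}
\begin{lemma}\label{lem:eq}
\begin{enumerate}
\item[(i)] For $o,o'\in[0,1)^n$, $\ \max_i(o_i-o_i')\le\max_i\big(g_i(o)-g_i(o')\big)_+/\phi_i$.
\item[(ii)] For each $u\ge0$, there is a unique $o^*(u)\in[0,1)^n$ with $U(o^*(u))=u$. It is continuous in $u$ and attracts every orbit of $T(\cdot,0,u)$.
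\item[(iii)] If $u'\le u(k)\le u''$ for all $k$, with $u'\ge0$, and $x(k)\to0$, then $o^*(u')\le\liminf o(k)\le\limsup o(k)\le o^*(u'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ maximize $o_i-o_i'$, and suppose that the maximum is positive. The social terms contribute a nonnegative amount to $g_i(o)-g_i(o')$, and the first term contributes at least $\phi_i(o_i-o_i')$. This proves (i).

The orbits of $T(\cdot,0,u)$ from $0$ and $\one$ are monotone, enclose all other orbits, and converge to fixed points in $[0,1)^n$. By \eqref{eq:op2}, the fixed points are the solutions of $g_i(o)=(e^{hu_i}-1)/h$. Uniqueness and continuity follow from (i).

In (iii), $\overline o=\limsup o(k)$ satisfies $\overline o\le T(\overline o,0,u'')$. Iterating gives $\overline o\le o^*(u'')$. The lower bound is symmetric.
\end{proof}

\begin{definition}[Controlled reproduction number]
For $u\ge0$, let $s_i^*(u)=s_i(o_i^*(u))$ and $R(u)=\rho\big(M(s^*(u))\big)$.
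\end{definition}

The value $R(0)$ is the SIV-opinion reproduction number of \cite{xu} for the opinion range $[0,1]$.

\begin{proposition}\label{prop:const}
A constant campaign $u$ eradicates if and only if $R(u)\le1$. Moreover, for each $r>R(u)$ there is $c_r$ such that $\|x(k)\|\le c_rr^k\|x(0)\|$ for all $k$ and all initial states.
\end{proposition}

\begin{proof}
The opinions dominate the orbit of $T(\cdot,0,u)$ from $0$, and $y_i^+\le(1-ha_i)y_i+ha_is_i(o_i)$. Hence, for each $\varepsilon>0$, we have $y(k)\le s^*+\varepsilon\one$ after a time independent of the initial state. This proves the estimate, and eradication for $R(u)<1$.

If $x\to0$, then $o\to o^*$ by Lemma~\ref{lem:eq}, and so $y\to s^*$. Thus $x^+\ge M((1-\varepsilon)s^*)x$ and $x>0$ for large $k$. This excludes $R(u)>1$.

Let $R(u)=1$, and let $\pi>0$ be a left Perron vector of $M(s^*)$. The limit set $\Omega$ of the trajectory is compact and is mapped onto itself. On $\Omega$ we have $o\ge o^*$, $y\le s^*$, and
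\[
\pi^\top x^+=\pi^\top x-h\sum_i\pi_i(s_i^*-y_i)(Bx)_i .
\]
Suppose that the maximum of $\pi^\top x$ on $\Omega$ is positive. Take a maximizer $X_0$ and successive predecessors $X_{-1},X_{-2}$ in $\Omega$. Both have $x\ne0$, and hence $Bx>0$ by Proposition~\ref{prop:basic}(ii). Applying \eqref{eq:y} at $X_{-2}$ gives $y_i^+\le(1-h(Bx)_i)s_i^*$. So $y<s^*$ at $X_{-1}$, and $\pi^\top x$ is strictly larger at $X_{-1}$ than at $X_0$, a contradiction.
\end{proof}

\subsection{Optimality of Constant Campaigns}\label{sec:opt}
We need one lemma for the opinions and one for vigilance. The first rests on the polar structure. The factor $1-o_i$ multiplies both the campaign and the social influence, so the social term of $g_i$ is linear and $g_i$ is convex. The logarithm in $U_i$ spoils this convexity, but a change of variables restores it.

\begin{lemma}\label{lem:convex}
Each $U_i$ is a convex function of $z=e^{\eta o}\in[1,e^\eta)^n$.
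\end{lemma}

\begin{proof}
Differentiate along a straight line in $z$. If $o_j'=d_j$, then $o_j''=-\eta d_j^2$. Put $p=1-o_i$ and $D=\sum_jw_{ij}(d_i-d_j)$. Then
\[
g_i'=\frac{\phi_id_i}{p^2}+D,\qquad
g_i''=\Big(\frac{2\phi_i}{p^3}-\frac{\eta\phi_i}{p^2}-\eta\omega_i\Big)d_i^2+\eta\sum_jw_{ij}d_j^2 .
\]
We have $1+hg_i\ge h\phi_i/p+1-h(\phi_i+\omega_i)\ge h\phi_i/p+\frac12$. The Cauchy--Schwarz inequality gives $D^2\le2\omega_i(\omega_id_i^2+\sum_jw_{ij}d_j^2)$. Using it once more, together with $4h\omega_i\le\eta$, we obtain
\[
\frac{h(g_i')^2}{1+hg_i}\le\frac{\phi_id_i^2}{p^3}+2hD^2
\le\frac{\phi_id_i^2}{p^3}+\eta\omega_id_i^2+\eta\sum_jw_{ij}d_j^2 .
\]
Therefore
\[
(1+hg_i)U_i''=g_i''-\frac{h(g_i')^2}{1+hg_i}
\ge\Big(\frac{\phi_i(1-\eta p)}{p^3}-2\eta\omega_i\Big)d_i^2
\ge\big(\phi_i(1-\eta)-2\eta\omega_i\big)d_i^2,
\]
which is nonnegative by the definition of $\eta$.
\end{proof}

The second lemma provides a storage function in the same exponential variable.

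\begin{lemma}\label{lem:storage}
Suppose that response $i$ satisfies (F), and let $h\kappa_i\le\varepsilon\le1$. There is a bounded function $Q$ such that, along \eqref{eq:xi},
\[
Q\big(s_i(\xi_i^+)\big)-Q\big(s_i(\xi_i)\big)\le h\big(e^{\varepsilon o_i}-e^{\varepsilon\xi_i}\big).
\]
\end{lemma}

\begin{proof}
Drop the index. Define $Q$ on $[s(1),s(0)]$ by $Q'(s(\xi))=-\varepsilon e^{\varepsilon\xi}/m(\xi)$. Then $Q''(s(\xi))=-\varepsilon e^{\varepsilon\xi}(\varepsilon m-m')/(m^2s')$. Since $|f(\xi,o)|\le\|a\|\|s'\||o-\xi|$, we get $\|Q''\|f^2\le\varepsilon\kappa(o-\xi)^2$. By Taylor's formula and (F), the increment of $Q$ is at most
\[
h\varepsilon e^{\varepsilon\xi}(o-\xi)+\tfrac12h^2\varepsilon\kappa(o-\xi)^2
\le h\big[\varepsilon e^{\varepsilon\xi}(o-\xi)+\tfrac12\varepsilon^2(o-\xi)^2\big]
\le h(e^{\varepsilon o}-e^{\varepsilon\xi}).\qedhere
\]
\end{proof}

We can now bound what any campaign achieves in terms of its average exposure alone.

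\begin{theorem}\label{thm:bound}
Suppose that Assumptions~\ref{as:net} and~\ref{as:step} hold and that every response satisfies (S) and (F). There is a constant $c_1$ such that, for every campaign, every initial state, and every $K\ge1$,
\begin{equation}\label{eq:main}
\|x(K)\|\ge\exp\Big(-c_1-c_1\sum_{k<K}\|x(k)\|\Big)\,R(\bar u_K)^K\,\|x(0)\|,\qquad
\bar u_K=\frac1K\sum_{k<K}u(k).
\end{equation}
\end{theorem}

\begin{proof}
Since $\frac12\le R\le\frac32$, Proposition~\ref{prop:basic}(i) allows us to assume $K\ge2k_0$ and $x(0)\ne0$. Let $\av{\cdot}$ denote the average over $k_0\le k<K$, and put $E=(1+\sum_{k<K}\|x(k)\|)/K\le2$.

First, consider the opinions. The left side of \eqref{eq:balance} telescopes, so $\av{U_i(o)}=(\bar u_K)_i+O(E)$. Define $\hat o$ by $e^{\eta\hat o}=\av{e^{\eta o}}$. Lemma~\ref{lem:convex} and Jensen's inequality give $U_i(\hat o)\le(\bar u_K)_i+O(E)$. Hence $g_i(\hat o)\le g_i(o^*(\bar u_K))+O(E)$ for all $i$, and Lemma~\ref{lem:eq}(i) yields
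\[
\hat o_i\le o_i^*(\bar u_K)+O(E).
\]

Next, consider vigilance. Averaging Lemma~\ref{lem:storage} with $\varepsilon=\eta$ gives
\[
e^{\eta\av{\xi_i}}\le\av{e^{\eta\xi_i}}\le e^{\eta\hat o_i}+O(1/K),
\]
so $\av{\xi_i}\le o_i^*(\bar u_K)+O(E)$. Both $y_i$ and $s_i(\xi_i)$ are bounded away from zero. By Proposition~\ref{prop:basic}(iv) and (S),
\begin{equation}\label{eq:logy}
\av{\log y_i}\ge\av{\log s_i(\xi_i)}-O(E)\ge\log s_i(\av{\xi_i})-O(E)\ge\log s_i^*(\bar u_K)-O(E).
\end{equation}

Finally, we average the infection equation as in \cite{cgp}. Let $\hat x=\exp\av{\log x}$ and $\hat y=\exp\av{\log y}$. The geometric mean of a sum of nonnegative sequences is at least the sum of their geometric means. Applied to $x^+=M(y)x$, this gives
\[
\big(M(\hat y)\hat x\big)_i\le\exp\av{\log x_i^+}=\Big(\frac{x_i(K)}{x_i(k_0)}\Big)^{1/(K-k_0)}\hat x_i .
\]
Since $\hat x>0$ and $x_i(k_0)\ge c2^{-k_0}\|x(0)\|$, it follows that
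\[
\rho(M(\hat y))^{K-k_0}\le c^{-1}2^{k_0}\|x(K)\|/\|x(0)\| .
\]
By \eqref{eq:logy}, $\rho(M(\hat y))\ge e^{-O(E)}R(\bar u_K)$, and \eqref{eq:main} follows.
\end{proof}

\begin{theorem}\label{thm:opt}
Under the hypotheses of Theorem~\ref{thm:bound}, $J^*=J_c$. This value is the minimum of the convex program
\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&C(u)\quad\text{over }u\in\mathcal U,\ z\in[1,e^\eta)^n,\ \psi\in\mathbb R^n\\
\text{subject to}\quad&U_i(\eta^{-1}\log z)\le u_i,\\
&\log s_i(\eta^{-1}\log z_i)+\log\sum_j\beta_{ij}e^{\psi_j-\psi_i}\le\log\delta_i,\qquad i\in[n].
\end{aligned}
\end{equation}
If the program is feasible, it has a minimizer, whose component $u$ is an optimal constant campaign for every initial state with $x(0)\ne0$. Otherwise, no campaign eradicates.
\end{theorem}

\begin{proof}
Take an eradicating campaign of cost $J$. Choose horizons $K$ along which its average cost tends to $J$ and $\bar u_K$ tends to some $\bar u\in\mathcal U$. Convexity gives $C(\bar u)\le J$. Take $K$-th roots in \eqref{eq:main}. Since $\|x(K)\|\le1$ and $K^{-1}\sum_{k<K}\|x(k)\|\to0$, we get $R(\bar u)\le1$. By Proposition~\ref{prop:const}, $J^*=J_c$, and this is the minimum of $C$ on the compact set $\{u\in\mathcal U:R(u)\le1\}$.

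The first constraint in \eqref{eq:program} is convex by Lemma~\ref{lem:convex}. The second is convex because $\log s_i$ is convex and decreasing and $\log z_i$ is concave. If $R(u)\le1$, both hold with $z=e^{\eta o^*(u)}$ and with $e^\psi$ a Perron vector of $M(s^*(u))$. Conversely, the first constraint gives $\eta^{-1}\log z\le o^*(u)$ by Lemma~\ref{lem:eq}(i). The second then gives $M(s^*(u))e^\psi\le e^\psi$, so $R(u)\le1$.
\end{proof}

\begin{remark}
Adaptation does not improve the exponential rate of eradication either. If a campaign makes $\|x(k)\|/r^k$ bounded for some $r<1$, then \eqref{eq:main} gives $R(\bar u)\le r$ for every limit point $\bar u$ of $\bar u_K$.
\end{remark}

An authority might instead tolerate the disease and let infections sustain public concern. Since \eqref{eq:main} holds for all trajectories, it also covers such strategies.

\begin{corollary}\label{cor:price}
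Under the hypotheses of Theorem~\ref{thm:bound}, suppose that $R(u^0)<1$ for some $u^0\in\mathcal U$, and let $P\ge c_1C(u^0)/|\log R(u^0)|$. Then the constant campaign of Theorem~\ref{thm:opt} minimizes
\[
\liminf_{K\to\infty}\frac1K\sum_{k<K}\big[C(u(k))+P\|x(k)\|\big]
\]
over all campaigns, whether or not they eradicate.
\end{corollary}

\begin{proof}
For $u,u'\in\mathcal U$ and $t\in[0,1]$, define $\hat o$ by $e^{\eta\hat o}=te^{\eta o^*(u)}+(1-t)e^{\eta o^*(u')}$. Lemmas~\ref{lem:convex} and~\ref{lem:eq}(i) give
\[
o^*(tu+(1-t)u')\ge\hat o\ge to^*(u)+(1-t)o^*(u').
\]
By (S), each entry of $M(s^*(u))$ is therefore log-convex in $u$ or identically zero. The spectral radius of such a matrix is log-convex \cite{kingman}.

If $R(u)>1$, mixing $u$ with $u^0$, with weight $\log R(u)/(\log R(u)+|\log R(u^0)|)$ on $u^0$, thus gives an eradicating constant campaign. Hence, for all $u\in\mathcal U$,
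\[
J_c\le C(u)+C(u^0)\,(\log R(u))_+/|\log R(u^0)| .
\]
Apply this to $\bar u_K$. By \eqref{eq:main}, $K\log R(\bar u_K)\le c_1+c_1\sum_{k<K}\|x(k)\|-\log\|x(0)\|$. So every campaign has objective at least $J_c$, and the optimal constant campaign attains this value.
\end{proof}

\subsection{Advantage of Periodic Campaigns}
We next show that neither condition can be weakened.

\begin{theorem}\label{thm:pulse}
Let $(\theta,\gamma)$ be a response that violates (S) or (F). There is a network with strongly connected layers, this response in every community, one controlled community, and a linear cost, with the following property. For all sufficiently small $h$, a periodic campaign eradicates from every initial state at a cost strictly below $J_c<\infty$. If $\gamma(1)=0$, the ratio of this cost to $J_c$ can be made arbitrarily small by the choice of the network.
\end{theorem}

\begin{proof}
Below we choose $0<o_-<o_+<1$, $\lambda\in(0,1)$, and $\alpha$ such that
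\[
\bar o:=\lambda o_++(1-\lambda)o_-<\alpha<o_+ .
\]
The network has further parameters $n$ and $\varepsilon,\omega,\nu>0$, with $\nu\le1$. Let $\delta_i=1$. To form $B$, take a directed $n$-cycle with weights $\beta$, where $\beta^ns(\alpha)s(0)^{n-1}=1$, and add $\nu$ to every entry. Community $1$ has $\phi_1=\varepsilon\omega$ and listens only to community $2$, with $w_{12}=\omega$. Every other community has $\phi_i=1$ and listens to all others with weight $\nu$. Put
\[
G(t)=t+\frac{\varepsilon t}{1-t},\qquad\mathcal U=[0,\omega G(o_+)]\times\{0\}^{n-1},\qquad C(u)=u_1 .
\]
Then $g_1(o)=\omega(G(o_1)-o_2)$. We choose $\nu$ small after the other parameters, and $h$ last.

Consider a constant campaign with $R(u)\le1$. For $i\ge2$, $g_i(o^*)=0$ gives $o_i^*\le n\nu$. The cycle forces $\beta^n\prod_is(o_i^*)\le1$, so $o_1^*\ge\alpha-O(\nu)$. Since $u_1=U_1(o^*)$,
\begin{equation}\label{eq:Jc}
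J_c\ge\omega G(\alpha)-O(\nu+h).
\end{equation}
Let $u^\pm\in\mathcal U$ have first entry $h^{-1}\log(1+h\omega G(o_\pm))$. Lemma~\ref{lem:eq}(i) gives $o^*(u^\pm)\ge(o_\pm,0,\dots,0)$, and hence
\begin{equation}\label{eq:Rpm}
R(u^\pm)\le1-h+h\big(r_\pm+O(\nu)\big),\qquad r_\pm=\big(s(o_\pm)/s(\alpha)\big)^{1/n},
\end{equation}
uniformly in $h$. As $r_+<1$, $J_c$ is finite.

The periodic campaign has period $N$. It applies $u^+$ for $\lfloor\lambda N\rfloor$ steps and $u^-$ for the rest. Its cost is at most $\omega[\lambda G(o_+)+(1-\lambda)G(o_-)]$. By \eqref{eq:Jc}, the ratio of this cost to $J_c$ is below any prescribed number larger than $\bar o/\alpha$, provided that $\varepsilon$, $\nu$, and $h$ are small. The choice of $\varepsilon$ does not depend on $n$ or $\omega$. It remains to arrange eradication.

\emph{Case 1: (S) fails.} We can choose $o_\pm$ and $\lambda$, and then $\alpha$ slightly above $\bar o$, so that
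\begin{equation}\label{eq:chord}
\lambda\log s(o_+)+(1-\lambda)\log s(o_-)<\log s(\alpha).
\end{equation}
Expanding $r_\pm$ in $1/n$ shows that $\lambda r_++(1-\lambda)r_-<1$ for large $n$. Fix such an $n$ and let $\omega=1$. For small $\nu$, \eqref{eq:Rpm} and the inequality of arithmetic and geometric means give $R(u^+)^\lambda R(u^-)^{1-\lambda}<1$. By the uniform estimate in Proposition~\ref{prop:const}, each period contracts $\|x\|$ by a fixed factor once $N$ is large.

If $\gamma(1)=0$, take $\alpha=\frac12$, any $\lambda<\frac14$, and $o_-=\lambda$. Since $s(1)=0$, \eqref{eq:chord} holds for $o_+$ close to $1$, while $\bar o/\alpha\le4\lambda$. This proves the last claim.

\emph{Case 2: (F) fails.} By continuity it fails at some $\xi,o\in(0,1)$. For small $t>0$, put mass $t$ at $o$ and mass $1-t$ at $\xi-t(o-\xi)/(1-t)$. This distribution has mean $\xi$, and the mean of $f(\xi,\cdot)$ is
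\[
t\big[f(\xi,o)+m(\xi)(o-\xi)\big]+O(t^2)<0 .
\]
Let $o_\pm$ be its atoms and $\lambda$ the mass at $o_+$, so that $\bar o=\xi$. Let $\bar a$ and $\bar\gamma$ be the means of $a$ and $\gamma$. The inequality says that $\bar s:=\bar\gamma/\bar a<s(\bar o)$. Choose $\alpha\in(\bar o,o_+)$ with $\bar s<s(\alpha)$. For a small $\zeta>0$, let $n=2$, $\omega=\zeta^{-3}$, and $N=\lceil\zeta/h\rceil$.

During each phase of the campaign, $o_1$ dominates the nondecreasing orbit from $0$ of the scalar map obtained by setting $x_1=o_2=0$, namely
\[
t\mapsto t+(1-t)\,\frac{h\omega\,(G(o_\pm)-G(t))}{1+h\omega G(o_\pm)} .
\]
For small $h$, this orbit gains at least $(1-o_+)h\omega\zeta/2$ per step while it is below $o_\pm-\zeta$. Hence $o_1\ge o_\pm-\zeta$ after $O(\zeta^2/h)$ steps, which is a fraction $O(\zeta)$ of the period. Here and below, the constants are independent of $\zeta$, $\nu$, and $h$.

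We have $y_1^+\le y_1+h[\gamma(o_1)(1-y_1)-\theta(o_1)y_1]$, where the bracket is Lipschitz and nonincreasing in $o_1$. Moreover, $y_1$ varies by $O(\zeta)$ within a period. Summing over a period gives
\[
y_1(k+N)\le y_1(k)+Nh\big[\bar a(\bar s-y_1(k))+O(\zeta)\big].
\]
Thus $\limsup y_1\le\bar s+O(\zeta)<s(\alpha)$ for small $\zeta$, while $\limsup y_2\le s(0)$. For small $\nu$, the matrices $M(y(k))$ are eventually dominated by one matrix of spectral radius less than $1$. So the campaign eradicates.
\end{proof}

Theorems~\ref{thm:opt} and~\ref{thm:pulse} together answer the question in the title.

\begin{corollary}\label{cor:iff}
Fix a response. The equality $J^*=J_c$ holds for all instances that satisfy Assumptions~\ref{as:net} and~\ref{as:step} and use this response in every community if and only if (S) and (F) hold.
\end{corollary}

\subsection{Hardness without Log-Convexity}
When (S) fails, one might hope that switching between campaigns makes the problem convex again. We show that it remains hard. The construction makes the epidemic fast relative to the opinions, so that it exploits the weakest part of the network at each moment.

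We use the following consequence of the PCP theorem \cite{pcp}. An instance is a list of $L$ triples of unnegated Boolean variables, with repetitions allowed. A triple is satisfied if exactly one of its three positions is true. There is $\alpha_0>0$ such that it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\alpha_0L$ triples. Indeed, Schaefer's reduction \cite{schaefer} replaces each 3-SAT clause by a bounded number of triples with private auxiliary variables, and hence preserves a constant gap.

\begin{theorem}\label{thm:hard}
Fix a response that violates (S). There is $\mu_0>0$ such that approximating $J_c$ within a factor $1+\mu_0$ is NP-hard. If the response satisfies (F), the same holds for $J^*$. Both claims hold for instances with rational data that satisfy Assumptions~\ref{as:net} and~\ref{as:step}, use this response in every community, and have complete layers, a box $\mathcal U$, and a linear cost.
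\end{theorem}

\begin{proof}
Choose rationals $0<o_-<o_+<1$ with $(\log s)''<0$ on $[o_-,o_+]$. Put
\[
D=o_+-o_-,\qquad\sigma=\log\frac{s(o_-)}{s(o_+)},\qquad F(t)=\frac1\sigma\log\frac{s(o_-)}{s(o_-+Dt)} .
\]
Then $F$ is strictly convex on $[0,1]$, with $F(0)=0$ and $F(1)=1$. So $F(t)\le t$, and there is $\mu\in(0,\frac14]$ with $t-F(t)\ge\mu$ on $[\frac14,\frac34]$. Let $1/\zeta$ be a large fixed integer and $\varepsilon=\zeta^2$. In this proof, constants in $O(\cdot)$ depend only on the response and on $o_\pm$.

\emph{Construction.} Let $v(\ell,j)$ be the variable in position $j$ of triple $\ell$. There is a base community $0$, a community for each variable $v$, and a community for each position $(\ell,j)$. Let $n$ be their number, $N=n\varepsilon^{-3}$, and $h=\varepsilon/N$. In the social layer, set
\[
\phi_0=1,\qquad\phi_v=\varepsilon,\quad w_{v0}=1,\qquad\phi_{(\ell,j)}=1,\quad w_{(\ell,j),v(\ell,j)}=1/\varepsilon,
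\]
with all other weights zero, and then add $\varepsilon/n$ to every off-diagonal weight.

In the physical layer, set $\delta_i=N$ and $B=NA$. The matrix $A$ consists of a loop of weight $\beta_0$ at the base and a directed $3$-cycle with weights $\beta$ on the positions of each triple, with $\varepsilon/n$ added to every entry. The rationals $\beta_0$ and $\beta$ are chosen so that
\begin{equation}\label{eq:beta}
\beta_0s(o_-)\in[1-2\zeta,1-\zeta],\qquad\beta\big(s(o_-)^2s(o_+)\big)^{1/3}\in[1-2\zeta,1-\zeta].
\end{equation}
Thus $M(y)=(1-\varepsilon)I+\varepsilon\diag(y)A$. The box and the cost are
\[
u_0=\frac{o_-}{1-o_-},\quad u_v\in[0,D],\quad u_{(\ell,j)}=0,\qquad C(u)=\frac1D\sum_{\ell,j}u_{v(\ell,j)} .
\]
Since $\eta\ge\varepsilon/5$ and $h=\varepsilon^4/n$, Assumption~\ref{as:step} holds for small $\zeta$. The construction takes polynomial time.

Without the added entries, the nonzero blocks of $\diag(y)A$ have spectral radii $r_0(y)=\beta_0y_0$ and $r_\ell(y)=\beta(\prod_jy_{(\ell,j)})^{1/3}$. Let $r(y)$ be the largest of them.

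For $u\in\mathcal U$, we have $g_i(o^*)=u_i+O(\varepsilon)$, and the added weights contribute at most $\varepsilon$ to $g_i$. This gives $o_0^*=o_-+O(\varepsilon)$. Next, $o_v^*+\varepsilon o_v^*/(1-o_v^*)=o_-+u_v+O(\varepsilon)$, which also bounds $o_v^*$ away from $1$. The same reasoning applies to the positions. Hence
\begin{equation}\label{eq:gadget}
o_0^*=o_-+O(\varepsilon),\qquad o_v^*=o_-+u_v+O(\varepsilon),\qquad o_{(\ell,j)}^*=o_{v(\ell,j)}^*+O(\varepsilon).
\end{equation}

\emph{Satisfiable instances.} Set $u_v=D$ for true variables and $u_v=0$ for false ones. The cost is $L$. By \eqref{eq:beta} and \eqref{eq:gadget}, $r(s^*)\le1-\zeta+O(\varepsilon)$. Concatenate the Perron vectors of the blocks, each of norm $1$, and put entries $1$ at the variable communities. The resulting vector $q$ has entries bounded below by a positive constant, so $\diag(s^*)Aq\le(1-\zeta+O(\varepsilon))q$. Hence $R(u)<1$ and $J^*\le J_c\le L$. The same estimate with all $u_v=D$ shows that every instance has finite cost.

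\emph{Instances in which every assignment violates $\alpha_0L$ triples.} Consider an eradicating campaign, and suppose that it is constant or that (F) holds. We show in four steps that its cost is at least $L(1+\alpha_0\mu-O(\zeta))$. All pointwise estimates hold for $k\ge k_1$, where $k_1$ may depend on the instance and the campaign. Averages $\av{\cdot}$ are over $k_1\le k<K$, for any sufficiently large $K$.

\emph{1) Positions follow their variables.} By Lemma~\ref{lem:eq}(iii) and \eqref{eq:gadget}, $o_0=o_-+O(\varepsilon)$, and all opinions lie within $O(\varepsilon)$ of $[o_-,o_+]$. By \eqref{eq:xi}, both statements also hold for the effective opinions. Let $i$ be a position with variable $v$. Since $o_v$ moves by $O(h)$ per step,
\[
(o_i-o_v)^+=\big(1-h(1-o_i)/\varepsilon\big)(o_i-o_v)+O(h).
\]
So $o_i-o_v=O(\varepsilon)$ eventually. Subtracting the recursions \eqref{eq:xi} for $i$ and $v$ then gives $\xi_i-\xi_v=O(\varepsilon)$. With Proposition~\ref{prop:basic}(iv), we obtain numbers $t_v(k)\in[0,1]$ such that
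\begin{equation}\label{eq:t}
\xi_v=o_-+Dt_v+O(\varepsilon),\qquad y_{(\ell,j)}=s(o_-+Dt_{v(\ell,j)})+O(\varepsilon),\qquad y_0=s(o_-)+O(\varepsilon).
\end{equation}

\emph{2) The cost controls $t_v$.} Averaging \eqref{eq:balance}, whose error term tends to zero, gives $\av{u_v}=\av{o_v}-o_-+O(\varepsilon)$. We also have $\av{\xi_v}\le\av{o_v}+O(\varepsilon)$. For a constant campaign, this holds because $\xi_v-o_v\to0$. Under (F), it follows from Lemma~\ref{lem:storage} and the bounds $1+\varepsilon t\le e^{\varepsilon t}\le1+\varepsilon t+\varepsilon^2$ on $[0,1]$. Therefore
\begin{equation}\label{eq:cost}
\av{C(u)}\ge\sum_{\ell,j}\av{t_{v(\ell,j)}}-O(\varepsilon L).
\end{equation}

\emph{3) All cycles must be protected nearly all the time.} Eventually $N\|x\|\le1$, so $y$ moves by $O(h)$ per step and by $O(\varepsilon)$ in $N$ steps. Let $q$ be the Perron vector, of norm $1$ and extended by zeros, of a block attaining $r(y(k))$. The added entries of $A$ give $x(k+1)\ge\frac12s(o_+)\varepsilon^2n^{-1}\|x(k)\|\,q$. Each of the next $N-1$ steps multiplies this lower bound by at least $1+\varepsilon(r(y(k))-1)-O(\varepsilon^2)$. Since $\log(n/\varepsilon^2)=O(N\varepsilon^2)$,
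\[
\log\|x(k+N)\|-\log\|x(k)\|\ge N\varepsilon\big(r(y(k))-1-O(\varepsilon)\big).
\]
The sum of the left side over $k_1\le k<K$ is bounded above uniformly in $K$, because $\|x\|\le1$. Hence $\av r\le1+O(\varepsilon)$. The base community ensures that $r\ge r_0\ge1-3\zeta$ at all times, and so $\av{(r-1)_+}=O(\zeta)$.

By \eqref{eq:beta} and \eqref{eq:t}, $r_\ell=\exp\big(\frac\sigma3(1-\sum_jF(t_{v(\ell,j)}))\big)+O(\zeta)$. Consequently, for every $\ell$,
\begin{equation}\label{eq:deficit}
d_\ell:=\Big(1-\sum_jF(t_{v(\ell,j)})\Big)_+\quad\text{satisfies}\quad\av{d_\ell}=O(\zeta).
\end{equation}

\emph{4) Rounding.} At each time, declare $v$ true if $t_v>\frac12$. Let $\chi_\ell=1$ if triple $\ell$ is violated, and $\chi_\ell=0$ otherwise. We claim that
\[
\sum_jt_{v(\ell,j)}\ge1+\mu\chi_\ell-2d_\ell .
\]
The sum is always at least $1-d_\ell$, because $t\ge F(t)$. If one of its terms lies in $[\frac14,\frac34]$, it is at least $1-d_\ell+\mu$. Otherwise, a violated triple has either two terms above $\frac34$, in which case the sum exceeds $\frac32$, or three terms below $\frac14$, in which case $d_\ell\ge\frac14\ge\mu$. This proves the claim.

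At every time, $\sum_\ell\chi_\ell\ge\alpha_0L$. With \eqref{eq:cost} and \eqref{eq:deficit}, we get $\av{C(u)}\ge L(1+\alpha_0\mu-O(\zeta))$. For a small fixed $\zeta$, it is thus NP-hard to distinguish optimal cost at most $L$ from optimal cost at least $(1+\alpha_0\mu/2)L$.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, we apply the results to two classes of instances that can be treated analytically.

\subsection{Affine Responses}
If $\theta$ and $\gamma$ are affine, then (F) holds, and on $[0,1)$
\[
(\log s)''=(a'/a)^2-(\gamma'/\gamma)^2=-(\log s)'\,\big(\log(a\gamma)\big)' .
\]
Thus (S) holds if and only if $\gamma(\theta+\gamma)$ is nondecreasing. In particular, if concern only brings people into vigilance, so that $\gamma$ is constant, then constant campaigns are optimal and are found from \eqref{eq:program}. If concern only keeps people vigilant for longer, so that $\theta$ is constant, then pulses can be cheaper and the problem is NP-hard.

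The simulations in \cite{xu} use $\theta(o)=0.2+0.3o$ and $\gamma(o)=0.4-0.4o$. Here $\gamma(1)=0$, so (S) fails. For this response, $J^*$ is NP-hard to approximate within some constant factor, and $J_c/J^*$ is unbounded over networks. Two communities already show a gain. In the proof of Theorem~\ref{thm:pulse}, take $n=2$, $o_-=0.1$, $o_+=0.9$, $\lambda=\frac12$, and $\alpha=0.6$. Since $s(o)=4(1-o)/(6-o)$, we get $\beta=9/4$, $r_-<1.44$, and $r_+<0.52$. So slow alternation eradicates, and its cost is at most $5/6$ of $J_c$ in the limit of small $\varepsilon$, $\nu$, and $h$.

Outside the affine class, (F) can fail while (S) holds. An example is $\gamma=1$ and $\theta(o)=e^o-1$.

\subsection{Balanced Networks}
Let all communities share $\delta$, $\phi$, and a response satisfying (S) and (F). Suppose that the social weights are symmetric and that all row and column sums of $B$ equal $b$, where $\delta/b=s(\alpha)$ for some $\alpha\in(0,1)$. Take $C(u)=\sum_i(e^{hu_i}-1)/h$, and assume $U(\alpha\one)\in\mathcal U$. The social terms cancel in the sum, so
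\[
C(u)=\sum_ig_i(o^*)=\phi\sum_i\frac{o_i^*}{1-o_i^*}.
\]
If $R(u)\le1$, the Perron vector $q$ satisfies $\delta q_i\ge s(o_i^*)\,b\prod_jq_j^{\beta_{ij}/b}$. Multiplying over $i$ gives $\prod_is(o_i^*)\le s(\alpha)^n$, and by (S) the mean opinion is at least $\alpha$. Jensen's inequality and Theorem~\ref{thm:opt} now give
\[
J^*=\frac{n\phi\alpha}{1-\alpha},
\]
which is attained by $u=U(\alpha\one)$. On these networks, a uniform constant campaign of the kind simulated in \cite{xu} is optimal among all adaptive campaigns.

\section{Conclusion}\label{sec:conclusion}
We have characterized the responses for which constant opinion campaigns eradicate a networked SIV epidemic at minimum average cost on every network. For these responses, the optimal campaign solves a convex program. For every other response with diminishing returns, periodic campaigns can do better, and the optimal cost is NP-hard to approximate within some constant factor.

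Several questions remain. Assumption~\ref{as:step} is conservative and does not cover the unit sampling period with the rates simulated in \cite{xu}. Our costs are convex in the exposure rate $u_i$, which excludes costs linear in the reach $\tau_i$. We have not determined the complexity of $J^*$ when (F) fails, nor treated the joint design of campaigns and the public health parameter of \cite{xu}.

\end{document}
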